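# On Sharp Error Bounds for Optimality Functions in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well Polak's optimality function bounds the optimality gap near a strict local minimizer of a smooth program with expected value objective and constraint functions. Suppose that the objective function grows with order $p$ on the feasible set, that the constraints satisfy a regularity condition of order $r$, and that all functions have $\lceil p+r-1\rceil$ continuous derivatives, where $p+r\ge 3$. The Mangasarian-Fromovitz constraint qualification (MFCQ) gives $r=1$, while $r\ge2$ allows MFCQ to fail. We prove that at nearby points, feasible or not, the gap is at most a constant times a power of the residual formed by the optimality function and the constraint violation. The power is $p/(2p-2)$ if $r=1$ and $1/(2r-2)$ if $r\ge2$. No convexity or semialgebraicity is needed, and for integer $p$ and $r$ neither the power nor the smoothness can be improved. For twice continuously differentiable functions, we characterize the strict local minimizers at which the bound is linear on the feasible set, with no constraint qualification. Under MFCQ we also estimate the best constant.

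**Keywords:** Stochastic programming; optimality functions; error bounds; constraint qualifications; validation analysis.

## 1 Introduction

A candidate solution of a nonconvex stochastic program is usually judged by a measure of stationarity, because such a measure can be estimated by sampling. It is then important to know what the measure says about the objective function value. We examine this question for

$$P:\quad \min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le0,\ j\in\mathbf q\},\tag{1}$$

where $\mathbf q=\{1,\dots,q\}$, $q\ge1$, $\mathbf q_0=\{0\}\cup\mathbf q$, and $f^j(x)=E[F^j(x,\omega)]$ for $j\in\mathbf q_0$.

Royset [18] assesses candidate points through the optimality function $\theta\le0$ of Polak [16], whose feasible zeros are the Fritz-John (FJ) points. Theorem 1 of [18] considers a local minimizer $\hat x$ near which every $f^j$ is twice continuously differentiable, with every Hessian $\nabla^2f^j(\hat x)$ positive definite. It gives positive constants $c,m,M$ such that

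$$\frac{\theta(x)-c\sqrt{-\theta(x)}}{m}\le f^0(\hat x)-f^0(x)\le\frac{\theta(x)}{M}\tag{2}$$

for feasible $x$ near $\hat x$. The hypothesis excludes even a linear constraint. The conclusion does not cover infeasible points, which sampling methods often produce.

Much is known in the case of quadratic growth. Pironneau and Polak [15] prove linear convergence of a method of centers for convex programs, and Chaney [5] does so under a second-order sufficient condition. Anitescu [1] shows that quadratic growth and MFCQ suffice for isolated stationarity and for linear convergence of an exact penalty method. We therefore regard a linear bound under these two conditions as essentially known. Related error bounds and stability results are found in [7, 8, 9], and in [12] for piecewise smooth functions. For unconstrained problems, Rebjock and Boumal [17] also handle nonisolated minimizers.

For semialgebraic functions, Drusvyatskiy and Ioffe [6] show that quadratic growth is equivalent to strong subregularity of the subdifferential. Pham [13] extends this to growth of any order at a strict local minimizer and to the Łojasiewicz gradient inequality; see also [10]. These results do not apply to $P$, since expectations are generally not semialgebraic or subanalytic. For example, the second derivative of $E[\max\{\omega-x,0\}]$ is the density of $\omega$, which may be any smooth density with finite mean. The results also concern subgradients, whereas $\theta$ admits multipliers that give little or no weight to the objective function. For smooth unconstrained problems, Pham [14] uses Łojasiewicz inequalities to decide when a Taylor polynomial determines local minimality. We claim no novelty in the unconstrained case.

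This paper makes four contributions.

(i) We extend (2) to smooth problems with any finite order of growth, with constraints that may violate MFCQ to finite order, and to infeasible points (Theorem 1). For integer orders, the exponents and the smoothness are sharp. For infinitely differentiable functions, finiteness of the two orders is also necessary for a Hölder bound on $\|x-\hat x\|$ (Proposition 3).

(ii) For twice continuously differentiable functions, we give a necessary and sufficient condition for a linear bound on the feasible set near a strict local minimizer, with no constraint qualification (Theorem 2).

(iii) Under MFCQ, we bound the best asymptotic constant from both sides. The bounds coincide when the multiplier is unique and $p>2$ (Theorem 3).

(iv) We obtain finite-sample bounds on the gap, with problem-dependent constants (Corollary 1).

Two ideas come from the theory of sufficiency of jets. The first is to apply the curve argument of Bochnak and Łojasiewicz [4] to Taylor polynomials; Lemma 4.1 of [13] is a nonsmooth version of that argument. We use a version that holds uniformly over all FJ weights. The second is Kuo's condition for systems of equations [11], of which our regularity condition is an analogue for inequalities.

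Section 2 states the bounds and Section 3 applies them to sample averages. Section 4 contains examples that show sharpness. The longer proofs are in the Appendix.

## 2 Optimality Function

This section uses only the smoothness of the functions $f^j$. Let $\psi(x)=\max_{j\in\mathbf q}f^j(x)$, $\psi^+(x)=\max\{0,\psi(x)\}$, and $X_\psi=\{x\mid\psi(x)\le0\}$. Let $\Sigma$ be the set of nonnegative vectors $\mu=(\mu^0,\dots,\mu^q)$ whose components sum to one, and let $\mathbb B(x,\rho)$ denote a closed ball. We define

$$S(x,\mu)=\psi^+(x)+\sum_{j\in\mathbf q}\mu^j|f^j(x)|,\qquad G(x,\mu)=\Big\|\sum_{j\in\mathbf q_0}\mu^j\nabla f^j(x)\Big\|.$$

A point $x$ is a FJ point, with multiplier $\mu\in\Sigma$, if $S(x,\mu)=G(x,\mu)=0$. Every local minimizer is a FJ point. The optimality function is

$$\theta(x)=\min_{h\in\mathbb R^n}\Big\{\max\Big\{\langle\nabla f^0(x),h\rangle,\ \max_{j\in\mathbf q}\{f^j(x)+\langle\nabla f^j(x),h\rangle\}\Big\}-\psi^+(x)+\tfrac12\|h\|^2\Big\}.\tag{3}$$

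The following facts are from Theorem 2.2.8 in [16].

**Proposition 1.** *Suppose that $f^j$, $j\in\mathbf q_0$, are continuously differentiable. Then $\theta$ is continuous and nonpositive, (3) has a unique minimizer $h(x)$, and*

$$-\theta(x)=\min_{\mu\in\Sigma}\Big\{\psi^+(x)-\sum_{j\in\mathbf q}\mu^jf^j(x)+\tfrac12G(x,\mu)^2\Big\}.\tag{4}$$

*A point $x\in X_\psi$ is a FJ point if and only if $\theta(x)=0$.* □

The function minimized in (3) is strongly convex with modulus one and vanishes at $h=0$. Hence

$$\|h(x)\|^2\le-2\theta(x).\tag{5}$$

We define the residual $e(x)=\psi^+(x)-\theta(x)$, which equals $-\theta(x)$ on $X_\psi$. Since $|f^j|\le2\psi^+-f^j$ and $\sum_{j\in\mathbf q}\mu^jf^j\le\psi^+$, any minimizer $\mu$ in (4) satisfies

$$S(x,\mu)\le2e(x),\qquad G(x,\mu)\le\sqrt{2e(x)}.\tag{6}$$

On $X_\psi$, the function minimized in (4) equals $S+G^2/2$.

### 2.1 Hölder Bounds

We fix $\hat x\in X_\psi$ and write $\Delta(x)=f^0(x)-f^0(\hat x)$ and $t=t(x)=\|x-\hat x\|$. The quantity

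$$\sigma(x)=-\min_{\|h\|\le t(x)}\ \max_{j\in\mathbf q}\{f^j(x)+\langle\nabla f^j(x),h\rangle\}\tag{7}$$

is the largest margin by which a step of length at most $t(x)$ can satisfy the linearized constraints.

**Assumption 1** (growth of order $p$). *There is an $\alpha>0$ such that $\Delta(x)\ge\alpha t(x)^p$ for all $x\in X_\psi$ near $\hat x$.*

**Assumption 2** (regularity of order $r$). *There is a $\beta>0$ such that $\max\{\psi(x),\sigma(x)\}\ge\beta t(x)^r$ for all $x$ near $\hat x$.*

Assumption 2 involves only the constraints. Recall that MFCQ holds at $\hat x$ if some $d$ satisfies $\langle\nabla f^j(\hat x),d\rangle<0$ for every active constraint $j$.

**Proposition 2.** *Suppose that $f^j$, $j\in\mathbf q_0$, are twice continuously differentiable near $\hat x$.*

(i) *If MFCQ holds at $\hat x$, then Assumption 2 holds with $r=1$.*

(ii) *Otherwise, there is a $B>0$ such that $\sigma(x)\le Bt^2$ and $-\theta(x)\le Bt^2$ for all $x\in X_\psi$ near $\hat x$.*

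**Proof:** For (i), choose a unit vector $d$ and $\beta>0$ such that $\langle\nabla f^j(x),d\rangle\le-2\beta$ for all $x$ near $\hat x$ and all $j$ active at $\hat x$. If $\psi(x)<\beta t$, then $h=td$ makes the linearizations of these constraints at most $-\beta t$. The other linearizations are close to $f^j(\hat x)<0$.

For (ii), Gordan's theorem gives a convex combination $\phi$ of the active constraint functions with $\phi(\hat x)=0$ and $\nabla\phi(\hat x)=0$. Thus $\phi(x)=O(t^2)$ and $\nabla\phi(x)=O(t)$. By (7) and (4), $\sigma\le-\phi+t\|\nabla\phi\|$ and $-\theta\le-\phi+\frac12\|\nabla\phi\|^2$ on $X_\psi$. □

For $r\ge2$, Assumption 2 permits MFCQ to fail at $\hat x$ but limits how quickly it deteriorates nearby. We now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, where $p\ge1$, either $r=1$ or $r\ge2$, and $k=p+r-1\ge2$. Suppose also that $f^j$, $j\in\mathbf q_0$, are $\lceil k\rceil$ times continuously differentiable near $\hat x$. Let*

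$$\gamma=\begin{cases}\dfrac{p}{2p-2},&r=1,\\[2mm]\dfrac1{2r-2},&r\ge2,\end{cases}\qquad\Phi(a,b)=\begin{cases}a+b^{p/(p-1)},&r=1,\\ a^{1/r}+b^{1/(r-1)},&r\ge2.\end{cases}$$

*Then there are $\rho,C,M\in(0,\infty)$ such that the following hold for every $x\in\mathbb B(\hat x,\rho)$.*

(i) *Whether or not $x$ is feasible,*

$$|f^0(x)-f^0(\hat x)|\le Ce(x)^\gamma,\qquad\|x-\hat x\|\le Ce(x)^{1/(2k-2)}.\tag{8}$$

(ii) *If $x\in X_\psi$, then*

$$-C(-\theta(x))^\gamma\le f^0(\hat x)-f^0(x)\le\theta(x)/M.\tag{9}$$

(iii) *For every $\mu\in\Sigma$, with $S=S(x,\mu)$ and $G=G(x,\mu)$,*

$$|f^0(x)-f^0(\hat x)|\le C\Phi(S,G),\qquad\|x-\hat x\|\le C\big(S^{1/k}+G^{1/(k-1)}\big).\tag{10}$$

**Proof:** See the Appendix. □

Under MFCQ, the exponent exceeds the exponent $1/2$ in (2) for every finite order of growth. The exponent $1/2$ is the correct one for $r=2$.

Theorem 1 contains (2). To see this, suppose that all the Hessians are positive definite at a local minimizer $\hat x$. If MFCQ fails, the function $\phi$ in the proof of Proposition 2 is positive in a punctured neighborhood of $\hat x$. Then $\hat x$ is the only feasible point nearby and (2) is trivial. If MFCQ holds, any multiplier $\mu$ has $\mu^0>0$. On $X_\psi$, the function $\mu^0\Delta$ is at least $\mu^0\Delta+\sum_{j\in\mathbf q}\mu^jf^j$, which grows quadratically. Hence $p=2$, $r=1$, and $\gamma=1$.

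The next result shows that assumptions of this type cannot be avoided.

**Proposition 3.** *Suppose that $\hat x$ is a local minimizer and that $f^j$, $j\in\mathbf q_0$, are twice continuously differentiable near $\hat x$. If $e(x)\ge ct^a$ near $\hat x$ for some $c>0$ and $a\ge1$, then Assumptions 1 and 2 hold with $p=a$ and $r=a+1$.*

*Consequently, for infinitely differentiable functions, $\|x-\hat x\|$ is bounded near $\hat x$ by a multiple of a positive power of $e(x)$ if and only if both assumptions hold with finite orders.*

**Proof:** Lemma 1 in the Appendix gives $\Delta\ge e/M$ on $X_\psi$ near $\hat x$, which yields Assumption 1. Next, let $x$ be so close to $\hat x$ that $t\le1$ and, by (5), $\|h(x)\|\le1$. Suppose that $\psi^+(x)<ct^{a+1}/4$. Then $\theta(x)\le-3ct^a/4$, and (3) gives for every $j\in\mathbf q$

$$f^j(x)+\langle\nabla f^j(x),th(x)\rangle\le(1-t)\psi^+(x)+t\big(\psi^+(x)+\theta(x)\big)\le-ct^{a+1}/2.$$

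Thus Assumption 2 holds with $\beta=c/4$. The last claim follows from this and Theorem 1, since $a$, $p$, and $r$ may always be increased. □

### 2.2 Linear Bounds

Both sides of (9) have the same order when $\gamma=1$. This can happen without MFCQ, and the next result identifies when it does.

**Theorem 2.** *Suppose that $\hat x$ is a strict local minimizer of $P$ and that $f^j$, $j\in\mathbf q_0$, are twice continuously differentiable near $\hat x$. The following are equivalent.*

(i) *There is a $C>0$ such that $\Delta(x)\le-C\theta(x)$ for all $x\in X_\psi$ near $\hat x$.*

(ii) *Assumption 1 holds with $p=2$, and there is a $C'>0$ such that $\Delta(x)\le C'\sigma(x)$ for all $x\in X_\psi$ near $\hat x$.*

**Proof:** See the Appendix. □

MFCQ implies the second condition in (ii). Example 3 shows that the converse is false.

### 2.3 Asymptotic Constants

Suppose that MFCQ holds at a strict local minimizer $\hat x$. The FJ multipliers at $\hat x$ form a compact set on which $\mu^0>0$. Let $\underline\mu$ and $\overline\mu$ be the smallest and largest values of $\mu^0$ on this set. With limits taken over $x\to\hat x$ in $X_\psi\setminus\{\hat x\}$, we define

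$$\alpha_*=\liminf\frac{\Delta(x)}{t(x)^p},\qquad\kappa_*=\liminf\frac{-\theta(x)}{\Delta(x)^{2-2/p}}.$$

When $0<\kappa_*<\infty$, the infimum of the constants $C$ for which (9) holds in some neighborhood, with $\gamma=p/(2p-2)$, is $\kappa_*^{-\gamma}$.

**Theorem 3.** *Suppose that MFCQ holds at a strict local minimizer $\hat x$, that $p\ge2$ is rational, and that $f^j$, $j\in\mathbf q_0$, are $\lceil p\rceil$ times continuously differentiable near $\hat x$. Then $\kappa_*>0$ if and only if $\alpha_*>0$. If $0<\alpha_*<\infty$, then*

$$\tfrac12(p\underline\mu)^2\alpha_*^{2/p}\le\kappa_*\le\tfrac12(p\overline\mu)^2\alpha_*^{2/p},\tag{11}$$

*except that the left-hand side is replaced by $\underline\mu-1/(8\alpha_*)$ when $p=2$ and $4\alpha_*\underline\mu>1$.*

**Proof:** See the Appendix. □

Outside the exceptional case, (11) determines $\kappa_*$ exactly whenever the multiplier is unique.

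## 3 Validation Analysis

Since (10) holds for every $\mu$, we may select $\mu$ after seeing a sample. Fix a candidate point $x$ and suppose that $\nabla f^j(x)=E[\nabla_xF^j(x,\omega)]$ for $j\in\mathbf q_0$. Let $v_0$ and $v_1$ be finite numbers with

$$v_0^2\ge\sum_{j\in\mathbf q}\operatorname{Var}[F^j(x,\omega)],\qquad v_1^2\ge\sum_{j\in\mathbf q_0}E\|\nabla_xF^j(x,\omega)-\nabla f^j(x)\|^2.$$

We define $S_N$ and $G_N$ like $S$ and $G$, with function values and gradients replaced by their averages over $N$ independent copies of $\omega$.

**Corollary 1.** *Suppose that the hypotheses of Theorem 1 hold, that $x\in\mathbb B(\hat x,\rho)$, and that $\delta\in(0,1)$. Let $\epsilon_i=v_i\sqrt{2/(\delta N)}$, $i=0,1$. With probability at least $1-\delta$,*

$$|f^0(x)-f^0(\hat x)|\le C\min_{\mu\in\Sigma}\Phi\big(S_N(x,\mu)+2\epsilon_0,\ G_N(x,\mu)+\epsilon_1\big).\tag{12}$$

*If $x=\hat x$, then on the same event the right-hand side is at most $C\Phi(4\epsilon_0,2\epsilon_1)$.*

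**Proof:** Apply Markov's inequality to the two sums of squared errors. With probability at least $1-\delta$, all constraint values are estimated within $\epsilon_0$ and all gradients within $\epsilon_1$. On this event, $|S_N-S|\le2\epsilon_0$ and $|G_N-G|\le\epsilon_1$ for every $\mu$, so (10) gives (12). For the last claim, insert a FJ multiplier. □

For $r=1$, the minimization in (12) is a convex problem. At $\hat x$, the resulting bound is $O(N^{-1/2})$, and it is $O(N^{-p/(2p-2)})$ if the constraints are deterministic. In comparison, inserting a confidence interval for $\theta$ of length $N^{-1/2}$ into (2) gives a bound of order $N^{-1/4}$. As in (2), the constant and the neighborhood depend on the problem.

## 4 Examples

All examples are deterministic instances of $P$ with $\hat x=0$.

### 4.1 Example 1: Sharpness of the Exponents

Let $p,r\ge1$ be integers with $k=p+r-1\ge2$. For $x=(u,v)$, let

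$$f^0=v+u^p,\quad f^1=-u^{r-1}v,\quad f^2=u^{r-1}(v-u),\quad f^3=v-2u,\quad f^4=-v-2u.$$

Then $X_\psi=\{0\le v\le u\}$, and Assumption 1 holds since $\Delta\ge u^p\ge(t/\sqrt2)^p$ there.

To verify Assumption 2, let $\beta=4^{-r-1}$ and suppose that $0<t\le1$ and $\psi(x)<\beta t^r$. From $f^3$ and $f^4$ we get $|v|<2u+\beta t$, which forces $u\ge t/4$. Hence $f^1,f^2<u^r/4$, that is, $-u/4<v<5u/4$. The step $h=(0,u/2-v)$ has length at most $t$. Since the constraints are affine in $v$, their linearizations at this step equal $f^j(u,u/2)\le-u^r/2\le-\beta t^r$.

At $x=(s,0)$, $s>0$, we take $\mu$ proportional to $(s^{r-1},1,0,0,0)$ in (4) and find that

$$e(x)\le\tfrac12p^2s^{2k-2},\qquad t=s,\qquad\Delta(x)=s^p.$$

Thus the second exponent in (8) cannot be increased, and neither can $\gamma$ when $r=1$. At $x=(s,s)$, the choice $\mu^2=1$ gives $e(x)\le s^{2r-2}$, while $\Delta(x)\ge s$. Thus $\gamma$ cannot be increased when $r\ge2$.

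### 4.2 Example 2: Sharpness of the Smoothness

In Example 1, replace $f^1$ by $-u^{r-1}(v-w(u))$, where $w(u)=\frac18u^p\sin(16p\log u)$ for $u>0$ and $w(u)=0$ otherwise. The new function has locally Lipschitz derivatives of order $k-1$.

Near the origin, $\Delta\ge\frac78u^p$ and $t\le\sqrt2u$ on $X_\psi$, so Assumption 1 holds. The verification of Assumption 2 carries over, now with $-3u/8<v<5u/4$ and $f^j(u,u/2)\le-3u^r/8$.

The derivative of $u^p+w(u)$ changes sign infinitely often as $u\downarrow0$. At each of its zeros, the feasible point $x=(u,w(u))$ satisfies $f^1(x)=0$ and $\nabla f^1(x)=-u^{r-1}\nabla f^0(x)$. These are FJ points with $\Delta(x)>0$, and they converge to $\hat x$. Hence (8) fails for every positive exponent.

### 4.3 Example 3: A Linear Bound without MFCQ

Let $f^0=v$, $f^1=u^2-v$, and $f^2=v-2u^2$. MFCQ fails at the origin. On $X_\psi$ near the origin, $\Delta\ge t^2/2$, and the step $h=(0,\frac32u^2-v)$ shows that $\sigma\ge u^2/2\ge\Delta/4$. Theorem 2 therefore gives a linear bound.

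Quadratic growth alone is not enough. It holds in Example 1 with $p=r=2$, where the best exponent is $1/2$.

### 4.4 Example 4: Nonisolated Minimizers

Assumption 1 cannot be replaced by growth in the distance to the set of minimizers, even for two bound constraints. A related nonsmooth example is Example 4.2 in [13]. Let $x=(u,v,z)$ and

$$f^0=4uv+(u+v-w(z))^2,\qquad f^1=-u,\qquad f^2=-v,$$

where $w(z)=e^{-1/z^2}\sin^2(1/z)$ and $w(0)=0$. All functions are infinitely differentiable, and the minimum value is zero.

If $0\le u\le v$, the squared distance from $x$ to the minimizer $(0,w(z),z)$ is at most $3u^2+2(u+v-w(z))^2\le2f^0(x)$. By symmetry, $f^0$ grows quadratically on $X_\psi$ in the distance to the set of minimizers.

However, $w$ has local maximizers $z_i\to0$ with $w(z_i)>0$. At the feasible points $(w(z_i)/4,w(z_i)/4,z_i)$ we have $\nabla f^0=0$, and hence $\theta=0$, while $f^0=w(z_i)^2/2>0$.

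## 5 Conclusions

Near a strict local minimizer of a sufficiently smooth program, two numbers control what the optimality function reveals about the gap: the order of growth and the order of regularity of the constraints. For integer orders, the resulting exponents are the best possible over the class of problems with those orders. Without MFCQ, an individual problem may admit a larger exponent, and we have characterized only the case of exponent one. Our proofs do not provide the size of the neighborhood, and they provide explicit constants only asymptotically and under MFCQ.

## Appendix

We take $\hat x=0$ and $f^0(\hat x)=0$, so that $\Delta=f^0$ and $t=\|x\|$. We let $R(x,\mu)=S(x,\mu)+tG(x,\mu)$. The number $L$ bounds $\|\nabla f^0\|$ near the origin, so $|\Delta|\le Lt$. For twice continuously differentiable functions, $M\ge1$ is a common Lipschitz constant of the gradients near the origin. The symbol $C$ denotes constants that are independent of $x$ and $\mu$ and may change between occurrences. All $o(\cdot)$ terms in $t$ are uniform in $\mu$.

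The first lemma is the right-hand inequality in (2). The argument is that of [18], which needs no convexity at this point.

**Lemma 1.** *If $\hat x$ is a local minimizer and the functions are twice continuously differentiable near $\hat x$, then $\Delta(x)\ge-\theta(x)/M$ for all $x\in X_\psi$ near $\hat x$.*

**Proof:** Let $h=h(x)$ and $y=x+h/M$. By (5) and the continuity of $\theta$, $y\to\hat x$ as $x\to\hat x$. Since $f^j(x)\le f^j(x)/M$ for $j\in\mathbf q$,

$$f^j(y)\le\frac1M\Big(f^j(x)+\langle\nabla f^j(x),h\rangle+\tfrac12\|h\|^2\Big)\le\frac{\theta(x)}M\le0.$$

In the same way, $f^0(y)-f^0(x)\le\theta(x)/M$. As $y$ is feasible, $f^0(\hat x)\le f^0(y)$. □

We use the curve selection lemma (Proposition 8.1.13 in [3]): if $a$ is in the closure of a semialgebraic set $A$, there is a real analytic curve on $(-1,1)$ that equals $a$ at $0$ and maps $(0,1)$ into $A$.

Suppose that the functions $f^j$ are $K\ge1$ times continuously differentiable, and let $g^j$ be their Taylor polynomials of degree $K$ at the origin. Then

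$$f^j-g^j=o(t^K),\qquad\nabla f^j-\nabla g^j=o(t^{K-1}).\tag{13}$$

We let $S_g=\sum_{j\in\mathbf q}\mu^j|g^j(x)|$ and $G_g=\|\sum_{j\in\mathbf q_0}\mu^j\nabla g^j(x)\|$.

Consider an analytic curve $(x(s),\mu(s))$ with $x(0)=0$ such that $\mu(s)\in\Sigma$ and $g^0(x(s))\ne0$ for $s>0$. Let $\ell$ be the order of vanishing of $x(s)$ at $s=0$. Let $w_j$ be that of $g^j(x(s))$, with $w_j=0$ if this function is identically zero. Then $\ell\ge1$ and $w_0\ge1$. The power series show that, as $s\downarrow0$,

$$s\frac d{ds}g^j(x(s))=(w_j+o(1))\,g^j(x(s)),\qquad s\|x'(s)\|=(\ell+o(1))\|x(s)\|.$$

By the chain rule, $\sum_{j\in\mathbf q_0}\mu^j\frac d{ds}g^j(x(s))=\langle\sum_{j\in\mathbf q_0}\mu^j\nabla g^j(x(s)),x'(s)\rangle$. Multiplying by $s$ and isolating the term $j=0$, we obtain along the curve

$$(w_0+o(1))\,\mu^0|g^0|\le(\ell+o(1))\|x\|G_g+\sum_{j\in\mathbf q}(w_j+o(1))\,\mu^j|g^j|.\tag{14}$$

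**Lemma 2.** *If the functions are $K$ times continuously differentiable near $\hat x$, then for all $x$ near $\hat x$ and all $\mu\in\Sigma$,*

$$\mu^0|\Delta(x)|\le CR(x,\mu)+o(t^K).$$

**Proof:** By (13), it suffices to show that $\mu^0|g^0|\le C(S_g+\|x\|G_g)$ for all small $x$ and all $\mu\in\Sigma$. Suppose that this fails. Since $\Sigma$ is compact, the semialgebraic set

$$\{(x,\mu,\tau)\mid\mu\in\Sigma,\ \tau>0,\ S_g+\|x\|G_g<\tau\mu^0|g^0(x)|\}$$

has a point $(0,\bar\mu,0)$ in its closure. Select a curve in this set that tends to that point. Along the curve, $\mu^0|g^0|>0$, and (14) gives for small $s$

$$\mu^0|g^0|\le C(S_g+\|x\|G_g)<C\tau(s)\mu^0|g^0|.$$

This contradicts $\tau(s)\to0$. □

The next two lemmas use the standard penalization argument behind Ekeland's variational principle.

**Lemma 3.** *Suppose that the functions are continuously differentiable and that Assumption 2 holds with $r\ge1$. Let $\epsilon=2^{-r-1}\beta$. If $x\ne\hat x$ is near $\hat x$ and $\psi^+(x)<\epsilon t^r$, then some $y\in X_\psi$ satisfies*

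$$\|y-x\|\le\frac{2^r\psi^+(x)}{\beta t^{r-1}}<\frac t2.$$

**Proof:** Let $\lambda=2^{-r}\beta t^{r-1}$ and let $y$ minimize $\psi^+(y)+\lambda\|y-x\|$ over $\mathbb B(x,t/2)$. Comparison with $x$ shows that $\psi^+(y)\le\psi^+(x)$ and $\|y-x\|\le\psi^+(x)/\lambda<t/2$. In particular, $y$ is interior to the ball and $\|y\|\ge t/2$.

Suppose that $\psi(y)>0$. Since $\psi(y)<\beta\|y\|^r$, Assumption 2 gives $\sigma(y)\ge\beta\|y\|^r$. Hence there is an $h$ with $\|h\|\le\|y\|$ and $\langle\nabla f^j(y),h\rangle\le-\beta\|y\|^r$ for every $j$ that attains $\psi(y)$. The directional derivative of the minimized function at $y$ along $h$ is then at most

$$-\beta\|y\|^r+\lambda\|y\|\le-\tfrac12\beta\|y\|^r<0,$$

a contradiction. □

**Lemma 4.** *Suppose that $\hat x$ is a strict local minimizer, that the functions are continuously differentiable, and that $p\ge2$. If $-\theta\ge\kappa\Delta^{2-2/p}$ on $X_\psi$ near $\hat x$ for some $\kappa>0$, then Assumption 1 holds.*

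**Proof:** Otherwise there are feasible $y_i\to0$ with $t_i=\|y_i\|>0$ and $\Delta(y_i)=o(t_i^p)$. Fix $\eta\in(0,\sqrt{2\kappa}/p)$ and let $x_i$ minimize $\Delta(x)^{1/p}+\eta\|x-y_i\|$ over $X_\psi\cap\mathbb B(y_i,t_i/2)$. Then $\|x_i-y_i\|=o(t_i)$. For large $i$, the point $x_i$ is therefore interior to the ball, $\Delta(x_i)>0$, and $\theta(x_i)<0$.

Let $h=h(x_i)$, which is nonzero. By (3), $x_i+sh$ is feasible for small $s>0$, and

$$\langle\nabla f^0(x_i),h\rangle\le\theta(x_i)-\tfrac12\|h\|^2\le-\sqrt{-2\theta(x_i)}\,\|h\|\le-\sqrt{2\kappa}\,\Delta(x_i)^{1-1/p}\|h\|.$$

The directional derivative of the minimized function along $h$ is thus at most $(\eta-\sqrt{2\kappa}/p)\|h\|<0$, a contradiction. □

We need one more inequality. If $h$ attains the minimum in (7), then for every $\mu\in\Sigma$,

$$(1-\mu^0)\sigma(x)\le-\sum_{j\in\mathbf q}\mu^j\big(f^j(x)+\langle\nabla f^j(x),h\rangle\big)\le R(x,\mu)+\mu^0\langle\nabla f^0(x),h\rangle.\tag{15}$$

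**Proof of Theorem 1.** We first show that, for all $x\ne0$ near the origin and all $\mu\in\Sigma$,

$$t^{r-1}|\Delta(x)|+t^k\le CR(x,\mu).\tag{16}$$

Let $t\le1$ and let $\epsilon$ be as in Lemma 3. The left-hand side of (16) is at most $(L+1)t^r$, so (16) holds if $R\ge\epsilon t^r$.

Suppose that $R<\epsilon t^r$. Then $\psi^+(x)<\epsilon t^r$, and Assumption 2 gives $\sigma(x)\ge\beta t^r$. By (15),

$$\beta t^r\le R+\mu^0(L+\beta)t.$$

We multiply by $|\Delta|/t\le L$ and apply Lemma 2 with $K=\lceil k\rceil$ to obtain

$$\beta t^{r-1}|\Delta|\le LR+(L+\beta)\mu^0|\Delta|\le CR+o(t^k).\tag{17}$$

Next, let $y$ be the feasible point of Lemma 3. By Assumption 1,

$$\alpha(t/2)^p\le\Delta(y)\le|\Delta(x)|+\frac{2^rL\,\psi^+(x)}{\beta t^{r-1}}.$$

Since $\psi^+\le R$, multiplication by $t^{r-1}$ gives $t^k\le C(t^{r-1}|\Delta|+R)$. Together with (17), this shows that $t^{r-1}|\Delta|+t^k\le CR+o(t^k)$. For small $t$, the last term is absorbed by the left-hand side, and (16) follows.

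We now prove (iii), which is trivial for $x=0$. By (16), either $t^k\le CS$ or $t^{k-1}\le CG$. This is the second bound in (10). If $r=1$, then $k=p$, and Young's inequality gives

$$|\Delta|\le C(S+tG)\le C\big(S+S^{1/p}G+G^{p/(p-1)}\big)\le C\big(S+G^{p/(p-1)}\big).$$

If $r\ge2$, then (16) shows that either $t^{r-1}|\Delta|\le CS$ or $t^{r-2}|\Delta|\le CG$. Since $|\Delta|\le Lt$, either $|\Delta|^r\le CS$ or $|\Delta|^{r-1}\le CG$. This proves (iii).

For (i), we reduce $\rho$ so that $e\le1$ on $\mathbb B(\hat x,\rho)$, take $\mu$ optimal in (4), and insert (6) into (10). The result follows because $1/k\ge1/(2k-2)$, because $p/(2p-2)\le1$ when $r=1$, and because $1/r\ge1/(2r-2)$ when $r\ge2$. Part (ii) follows from (i) and Lemma 1. □

**Proof of Theorem 2.** All points $x$ below are feasible and near the origin.

Suppose that (i) holds. Lemma 4 gives Assumption 1 with $p=2$. If MFCQ holds, then $\sigma\ge\beta t$ by Proposition 2(i), and $\Delta\le Lt$ gives (ii). If MFCQ fails, then Proposition 2(ii) and (5) give $\|h(x)\|\le\sqrt{2B}\,t$. With $s=\min\{1,1/\sqrt{2B}\}$, the step $sh(x)$ is admissible in (7), and

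$$f^j(x)+\langle\nabla f^j(x),sh(x)\rangle\le(1-s)f^j(x)+s\theta(x)\le s\theta(x),\quad j\in\mathbf q.$$

Hence $\sigma\ge-s\theta\ge s\Delta/C$, and (ii) holds.

Conversely, suppose that (ii) holds. Under MFCQ, (i) follows from Theorem 1 with $p=2$ and $r=1$. If MFCQ fails, Proposition 2(ii) gives

$$\alpha t^2\le\Delta(x)\le C'\sigma(x)\le C'Bt^2.\tag{18}$$

Let $b=\alpha/C'$, so that $\sigma\ge bt^2$. Let $h$ attain the minimum in (7), and set $s=\min\{1,2b/M\}$ and $y=x+sh$. Then

$$f^j(y)\le(1-s)f^j(x)-sbt^2+\tfrac12Ms^2t^2\le0,\quad j\in\mathbf q.$$

Thus $y$ is feasible and $\|y\|\le2t$. Applying (18) at $y$, we find that

$$s\langle\nabla f^0(x),h\rangle\le\Delta(y)-\Delta(x)+\tfrac12Ms^2t^2\le(4C'B+M/2)t^2.$$

It now follows from (15), (18), and Lemma 2 with $K=2$ that

$$bt^2\le R+C\mu^0t^2\le R+C\mu^0\Delta\le CR+o(t^2).$$

Hence $t^2\le CR$ for every $\mu\in\Sigma$. For $\mu$ optimal in (4), (6) gives $t^2\le C(e+t\sqrt e)$, and therefore $t^2\le Ce=-C\theta$. In view of (18), (i) holds. □

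**Proof of Theorem 3.** The equivalence follows from Proposition 2(i), Theorem 1, and Lemma 4. Suppose that $0<\alpha_*<\infty$.

*Upper bound.* Choose feasible $y_i\to0$ with $t_i=\|y_i\|>0$ and $\Delta(y_i)/t_i^p\to\alpha_*$. Let $x_i$ minimize

$$\Delta(x)-\alpha_*\|x\|^p+t_i^{p-2}\|x-y_i\|^2$$

over $X_\psi\cap\mathbb B(y_i,t_i/2)$. The value at $y_i$ is $o(t_i^p)$. By the definition of $\alpha_*$, we have $\Delta(x)-\alpha_*\|x\|^p\ge-o(t_i^p)$ uniformly on this set. Hence $\|x_i-y_i\|=o(t_i)$ and $\Delta(x_i)=(\alpha_*+o(1))t_i^p$.

For large $i$, the point $x_i$ is interior to the ball. The FJ conditions for the auxiliary problem give $\mu_i\in\Sigma$ with $S(x_i,\mu_i)=0$ and

$$G(x_i,\mu_i)=\mu_i^0\big\|p\alpha_*\|x_i\|^{p-2}x_i-2t_i^{p-2}(x_i-y_i)\big\|=\mu_i^0(p\alpha_*+o(1))t_i^{p-1}.$$

Every cluster point of $\{\mu_i\}$ is a FJ multiplier at the origin, so $\limsup\mu_i^0\le\overline\mu$. Since $-\theta(x_i)\le G(x_i,\mu_i)^2/2$, the upper bound in (11) follows.

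*Lower bound.* Fix $\delta\in(0,1)$ and $a\in(0,\alpha_*)$. We claim that

$$(1-\delta)\mu^0\Delta(x)\le S(x,\mu)+\frac1p\Big(\frac{\Delta(x)}a\Big)^{1/p}G(x,\mu)\tag{19}$$

for all feasible $x\ne0$ near the origin and all $\mu\in\Sigma$ with $\mu^0\ge\underline\mu/2$.

Suppose that (19) fails along a sequence $(x_i,\mu_i)$ with $x_i\to0$, and take $K=\lceil p\rceil$ in (13). Since $t^p=O(\Delta)$ on $X_\psi$, we have along this sequence

$$g^0=(1+o(1))\Delta,\qquad S_g=S+o(\Delta),\qquad\Delta^{1/p}|G_g-G|=o(\Delta).$$

For large $i$, the pair $(x_i,\mu_i)$ therefore belongs to the set of $(x,\mu)$ with $x\ne0$, $\mu\in\Sigma$, $\mu^0\ge\underline\mu/2$, and

$$g^0(x)\ge a\|x\|^p,\qquad S_g+\frac1p\Big(\frac{g^0(x)}a\Big)^{1/p}G_g\le(1-\delta/2)\mu^0g^0(x).\tag{20}$$

This set is semialgebraic because $p$ is rational. Select a curve in it with $x(0)=0$. The first inequality in (20) gives $w_0\le p\ell$. We divide (14) by $w_0$ and bound the terms on its right-hand side.

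If $w_0=p\ell$, then $(\ell/w_0)\|x\|\le p^{-1}(g^0/a)^{1/p}$ by (20). If $w_0<p\ell$, the same inequality holds for small $s$, because then $\|x\|=o((g^0)^{1/p})$. A term of the sum with $w_j\le w_0$ has coefficient at most $1+o(1)$, and a term with $w_j>w_0$ is $o(g^0)$. Using the second inequality in (20), we obtain

$$(1+o(1))\mu^0g^0\le(1+o(1))(1-\delta/2)\mu^0g^0+o(g^0).$$

This is impossible because $\mu^0\ge\underline\mu/2$ and $g^0>0$. Hence (19) holds.

Now choose feasible $x_i\to0$ that attain the limit $\kappa_*$, which is finite by the upper bound, and let $\mu_i$ be optimal in (4). Then $S+G^2/2=-\theta(x_i)\to0$, so every cluster point of $\{\mu_i\}$ is a FJ multiplier and $\liminf\mu_i^0\ge\underline\mu$. Along a subsequence,

$$S/\Delta^{2-2/p}\to\xi,\qquad G/\Delta^{1-1/p}\to\zeta,\qquad\kappa_*=\xi+\tfrac12\zeta^2,$$

with $\xi,\zeta\ge0$. We divide (19) by $\Delta$, pass to the limit, and let $\delta\downarrow0$ and $a\uparrow\alpha_*$.

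If $p>2$, then $S/\Delta\to0$. We obtain $\zeta\ge p\underline\mu\alpha_*^{1/p}$, which gives the lower bound in (11).

If $p=2$, we obtain $\xi+\zeta/(2\sqrt{\alpha_*})\ge\underline\mu$. Under this constraint, the minimum of $\xi+\zeta^2/2$ over $\xi,\zeta\ge0$ is $2\alpha_*\underline\mu^2$ if $4\alpha_*\underline\mu\le1$, and $\underline\mu-1/(8\alpha_*)$ otherwise. □
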